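# A short proof of sure screening for conditional forward trace pursuit with normal predictors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Conditional forward trace pursuit screens predictors without a regression model while conditioning on variables known to be important. Huo, Wen, and Yu (2020) stated its sure screening property for normal predictors. We give a short proof, for a bounded number of slices, based on one projection inequality and three scalar tail bounds. It needs no eigenvalue bounds and no control of sample covariance matrices. If the signal condition refers to the thresholds actually used, the proof covers the whole stated range of rates. If it refers to the population kernel matrix, the thresholds are drawn independently, and the conditional covariances are equal, the proof requires the number of thresholds to grow at a higher polynomial rate than the inverse signal strength. A counterexample shows that the original statement is false without this requirement.

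**KEYWORDS** Conditional screening; forward selection; sliced inverse regression; trace pursuit

**2010 MATHEMATICS SUBJECT CLASSIFICATION** 62G05

## 1. Introduction

When predictors far outnumber observations, an analysis usually begins by discarding most of them. Following Fan and Lv (2008), such a procedure has the *sure screening property* if it keeps every important predictor with probability tending to one. Wang (2009) proved this property for forward regression. Each step explains a definite amount of variation until the important predictors are found, and the total variation is bounded. Yu, Dong, and Zhu (2016) carried this idea to the model-free setting, using the trace of the kernel matrix of sliced inverse regression (SIR; Li 1991). Huo, Wen, and Yu (2020), hereafter HWY, combined that method with the partial dimension reduction of Feng, Wen, Yu, and Zhu (2013). Their main result, Theorem 3.2, asserts sure screening for the resulting *conditional forward trace pursuit* (CFTP) with a BIC rule.

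The difficult step in these proofs is to show that a predictor with a large gain in the population also has a large gain in the sample. Wang (2009), Yu et al. (2016) and HWY assume bounded eigenvalues. The sharper analysis of forward regression by Cheng, Feng, Li, and Lian (2015) uses restricted eigenvalues of the design. HWY estimate the numerator and denominator of the gain separately, by means of lemmas of Yu et al. (2016) and Jiang and Liu (2013). They refer to earlier papers for the BIC step.

In this article we avoid estimating either quantity. We evaluate the *population* residual of a candidate predictor at the sample points. This gives a standard normal vector independent of any fixed set of predictors used to form the residual. The whole cost of regressing on those predictors is therefore one chi-squared variable. It follows that, up to a small error, the sample gain is at least one eighth of the population gain, and screening needs nothing more.

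Several ingredients are known. The residual formula for the gain is due to Yu et al. (2016), and the counting argument to Wang (2009). The stepwise decrease of BIC is also used by Cheng, Honda, and Zhang (2014) and Cheng et al. (2015). Independence of normal residuals is a familiar tool for Gaussian designs; see, for example, Verzelen (2008). Our contribution is the direct comparison of gains in Lemma A.1. We also bound the error from sampling the thresholds, which appears in equation (A8) of HWY but is not estimated there. Only that step uses a quoted result, the matrix Bernstein inequality.

Section 2 fixes the notation, and Section 3 states the screening results. Section 4 shows that their restriction on the number of thresholds is necessary. Section 5 concludes. The Appendix contains the proofs.

## 2. Partial sliced inverse regression

Let $Y$ be the response, $\mathbf X\in\mathbb R^p$ the predictors to be screened, and $\mathbf W\in\mathbb R^q$ the predictors retained in advance. The active set $\mathcal A$ is the smallest set with $Y\perp\!\!\!\perp\mathbf X_{\mathcal A^c}\mid(\mathbf X_{\mathcal A},\mathbf W)$. We observe $n$ independent copies of $(\mathbf X,Y,\mathbf W)$. To exclude trivial cases, let $n\ge3$, $p\ge2$ and $\mathcal A\ne\varnothing$.

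A threshold $\mathbf t$ determines a cell of values of $\mathbf W$, such as $\{\mathbf W\le\mathbf t\}$. Let $(\mathbf X^{\mathbf t},Y^{\mathbf t})$ have the law of $(\mathbf X,Y)$ given this cell, and put $\boldsymbol\Sigma_{\mathbf t}=\operatorname{Var}(\mathbf X^{\mathbf t})$. The subsample for $\mathbf t$, of size $n_{\mathbf t}$, consists of the observations in the cell, or of a part of them chosen from the membership indicators alone. Given these indicators, it is an i.i.d. sample from the conditional law.

Divide the range of $Y^{\mathbf t}$ into at most $H$ nonrandom slices, which may depend on $\mathbf t$. For an index set $\mathcal F$, let $\mathbf Z^{\mathbf t}_{\mathcal F}=\operatorname{Var}(\mathbf X^{\mathbf t}_{\mathcal F})^{-1/2}(\mathbf X^{\mathbf t}_{\mathcal F}-\mathrm E\mathbf X^{\mathbf t}_{\mathcal F})$. The SIR kernel matrix is

$$
\mathbf M_{\mathcal F}(\mathbf t)=\operatorname{Var}\{\mathrm E(\mathbf Z^{\mathbf t}_{\mathcal F}\mid\text{slice of }Y^{\mathbf t})\}.
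$$

Its estimate $\widehat{\mathbf M}_{\mathcal F}(\mathbf t)$ is the same expression under the empirical law of the subsample. For an independent copy $\mathbf T$ of $\mathbf W$ and thresholds $\mathbf t_1,\dots,\mathbf t_{l_n}$, put

$$
\mathbf M_{\mathcal F}=\mathrm E\,\mathbf M_{\mathcal F}(\mathbf T),\qquad
\widetilde{\mathbf M}_{\mathcal F}=\frac1{l_n}\sum_{m=1}^{l_n}\mathbf M_{\mathcal F}(\mathbf t_m),\qquad
\widehat{\mathbf M}_{\mathcal F}=\frac1{l_n}\sum_{m=1}^{l_n}\widehat{\mathbf M}_{\mathcal F}(\mathbf t_m).
$$

We omit the subscript when $\mathcal F=\{1,\dots,p\}$. The *gain* of $j\notin\mathcal F$ is

$$
D_{j|\mathcal F}=\operatorname{tr}\mathbf M_{\mathcal F\cup j}-\operatorname{tr}\mathbf M_{\mathcal F}.
$$

The gains $\widetilde D_{j|\mathcal F}$, $\widehat D_{j|\mathcal F}$, $D_{j|\mathcal F}(\mathbf t)$ and $\widehat D_{j|\mathcal F}(\mathbf t)$ are defined in the same way from the corresponding matrices.

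## 3. Sure screening through trace pursuit

CFTP begins with $\mathcal F_0=\varnothing$. It obtains $\mathcal F_{k+1}$ by adding to $\mathcal F_k$ an index that maximises $\widehat D_{j|\mathcal F_k}$. It reports $\mathcal F_{\hat m}$, where $\hat m$ minimises

$$
\mathrm{BIC}(\mathcal F_k)=-\log\operatorname{tr}\widehat{\mathbf M}_{\mathcal F_k}+\frac kn(\log n+2\log p),\qquad 1\le k\le\min(n,p).
$$

The theorems below hold however ties are broken, and however singular sample covariances are handled late in the path.

We first record the geometric meaning of the gain, essentially Theorem 2.1 of Yu et al. (2016).

**Proposition 3.1:** *Fix $\mathbf t$. The following statements hold under the conditional law and under the empirical law of the subsample, whenever the covariance matrices involved are nonsingular.*

*(a) $\mathbf 0\preceq\mathbf M_{\mathcal F}(\mathbf t)\preceq\mathbf I$ and $\operatorname{tr}\mathbf M_{\mathcal F}(\mathbf t)\le H-1$.*

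*(b) $D_{j|\mathcal F}(\mathbf t)=\mathrm E[\{\mathrm E(\xi\mid\text{slice})\}^2]$, where $\xi$ is the least squares residual of $X^{\mathbf t}_j$ on $(1,\mathbf X^{\mathbf t}_{\mathcal F})$, scaled to have variance one.*

Our basic result is a finite-sample bound.

**Theorem 3.1:** *Fix the thresholds, and let each $\mathbf X^{\mathbf t_m}$ be nonsingular normal. Suppose that, for some $0<\delta\le1$,*

$$
\max_{j\notin\mathcal F}\widetilde D_{j|\mathcal F}\ge\delta\quad\text{whenever }\mathcal A\not\subseteq\mathcal F. \tag{1}
$$

*Put $K=\lceil16H/\delta\rceil$. If $K(\log n+2\log p)<n$, then for every $N\ge32K/\delta$,*

$$
\Pr(\mathcal A\not\subseteq\mathcal F_{\hat m})\le
\Pr\Big(\min_m n_{\mathbf t_m}<N\Big)+10\,l_n\,p^K\exp\Big(-\frac{N\delta}{1024\log n}\Big). \tag{2}
$$

For their asymptotic result, HWY treat $H$ as a constant and assume that $\boldsymbol\Sigma_{\mathbf t}=\boldsymbol\Sigma$ for all $\mathbf t$. They also impose two conditional moment assumptions, which follow from normality, and the conditions below.

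**Condition 3.1:**

(a) For some $a_0>0$ and $0<b_0<1/2$, we have $\max_{j\in\mathcal A\setminus\mathcal F}D_{j|\mathcal F}\ge a_0n^{-b_0}$ whenever $\mathcal A\not\subseteq\mathcal F$.

(b) The vector $\mathbf X$ and all the $\mathbf X^{\mathbf t}$ are normal.

(c) The eigenvalues of $\boldsymbol\Sigma$ are bounded away from zero and infinity.

(d) $\log p\le a_1n^{b_1}$ and $|\mathcal A|\le a_1n^{b_2}$, where $c_3:=2b_0+b_1+2b_2<1$.

(e) $l_n\asymp n^{b_3}$ and $n^{1-b_3}/\min_m n_{\mathbf t_m}=O_P(1)$, where $(1-c_3)/2<b_3<1-c_3$.

Two points in the printed condition need interpretation. First, HWY write the sizes in (e) with $O(\cdot)$. Their stated purpose is to prevent sparse subsamples, so we read them as orders of magnitude. Second, they do not define $c_3$. With our definition, $b_3<1-c_3$ is exactly the rate condition of Yu et al. (2016) for a subsample of size $n^{1-b_3}$. The next theorem does not involve $c_3$.

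**Theorem 3.2:** *Let $H$ be fixed and let every $\mathbf X^{\mathbf t}$ be nonsingular normal. Suppose that $\log p\le a_1n^{b_1}$, $l_n\asymp n^{b_3}$, $n^{1-b_3}/\min_m n_{\mathbf t_m}=O_P(1)$, and*

$$
2b_0+b_1<1-b_3. \tag{3}
$$

*Then $\Pr(\mathcal A\subseteq\mathcal F_{\hat m})\to1$ as $n\to\infty$ in each of the following cases.*

*(i) The thresholds are nonrandom, and Condition 3.1(a) holds with $\widetilde D$ in place of $D$.*

*(ii) The thresholds are i.i.d. copies of $\mathbf W$ independent of the sample, Condition 3.1(a) holds, $\boldsymbol\Sigma_{\mathbf t}=\boldsymbol\Sigma$ for all $\mathbf t$, and $b_3>b_0$.*

Condition 3.1(d,e) implies (3). The proof in HWY in effect identifies $\widetilde D$ with $D$, and under that identification case (i) gives their theorem for all the stated rates. Case (ii) keeps the two gains distinct and gives their theorem whenever $b_3>b_0$. This inequality is not among their hypotheses, but Section 4 shows that the theorem is false whenever it fails.

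The inequality is also automatic in the range reached by the original calculation. That calculation needs $n^{b_0+b_2}(n^{b_1}/n^{1-b_3})^{1/2}=o(n^{-b_0})$, that is, $2b_0+b_3<1-c_3$. Since $1-c_3<2b_3$, this forces $b_3>2b_0$.

Finally, case (i) with one cell containing all observations gives the screening consistency of the unconditional SIR procedure of Yu et al. (2016). It needs only $2b_0+b_1<1$, and their eigenvalue assumption is dropped.

## 4. The number of thresholds

Condition 3.1(a) concerns an average over $\mathbf T$. The whole signal may therefore lie on a set of thresholds of probability $n^{-b_0}$, which too few draws can miss.

**Proposition 4.1:** *Let the exponents satisfy the inequalities of Condition 3.1, with $b_1>0$, $b_2\ge0$ and $b_3\le b_0$. Draw the thresholds as in Theorem 3.2(ii). There is a sequence of models and slicings with $p\to\infty$, $H=2$ and $\boldsymbol\Sigma_{\mathbf t}=\mathbf I$ that satisfies Condition 3.1, and for which*

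$$
\liminf_{n\to\infty}\Pr(\mathcal A\not\subseteq\mathcal F_{\hat m})\ge e^{-1}.
$$

*If $b_3<b_0$, this probability tends to one.*

For instance, $b_0=0.3$, $b_1=b_2=0.01$ and $b_3=0.25$ are admissible. The requirements $b_1>0$ and $b_2\ge0$ exclude nothing, since they follow from $p\to\infty$ and $\mathcal A\neq\varnothing$.

## 5. Conclusions

For normal predictors and a bounded number of slices, sure screening by CFTP follows from a one-sided comparison of gains and a count of steps. Under Condition 3.1, with equal conditional covariances and independently drawn thresholds, the property is guaranteed exactly when $b_3>b_0$. We have not treated the implementation that takes its thresholds from all $n$ observed values of $\mathbf W$, which lies outside Condition 3.1(e).

## References

Cheng, M.-Y., Feng, S., Li, G., and Lian, H. (2015), 'Greedy Forward Regression for Variable Screening', arXiv:1511.01124.

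Cheng, M.-Y., Honda, T., and Zhang, J.-T. (2014), 'Forward Variable Selection for Sparse Ultra-High Dimensional Varying Coefficient Models', arXiv:1410.6556.

Dicker, L.H., Foster, D.P., and Hsu, D. (2016), 'Kernel Ridge vs. Principal Component Regression: Minimax Bounds and Adaptability of Regularization Operators', arXiv:1605.08839.

Fan, J., and Lv, J. (2008), 'Sure Independence Screening for Ultrahigh Dimensional Feature Space', *Journal of the Royal Statistical Society: Series B*, 70, 849–911.

Feng, Z., Wen, X.M., Yu, Z., and Zhu, L.-X. (2013), 'On Partial Sufficient Dimension Reduction With Applications to Partially Linear Multi-Index Models', *Journal of the American Statistical Association*, 108, 237–246.

Huo, L., Wen, X.M., and Yu, Z. (2020), 'A Model-Free Conditional Screening Approach via Sufficient Dimension Reduction', *Journal of Nonparametric Statistics*, doi:10.1080/10485252.2020.1834554.

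Jiang, B., and Liu, J.S. (2013), 'Variable Selection for General Index Models via Sliced Inverse Regression', arXiv:1304.4056.

Li, K.C. (1991), 'Sliced Inverse Regression for Dimension Reduction', *Journal of the American Statistical Association*, 86, 316–327.

Minsker, S. (2011), 'On Some Extensions of Bernstein's Inequality for Self-Adjoint Operators', arXiv:1112.5448.

Tropp, J.A. (2015), 'An Introduction to Matrix Concentration Inequalities', *Foundations and Trends in Machine Learning*, 8, 1–230.

Verzelen, N. (2008), 'High-Dimensional Gaussian Model Selection on a Gaussian Design', arXiv:0808.2152.

Wang, H. (2009), 'Forward Regression for Ultra-High Dimensional Variable Screening', *Journal of the American Statistical Association*, 104, 1512–1524.

Yu, Z., Dong, Y., and Zhu, L.-X. (2016), 'Trace Pursuit: A General Framework for Model-Free Variable Selection', *Journal of the American Statistical Association*, 111, 813–821.

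## Appendix

**Proof of Proposition 3.1:** On centred square-integrable functions, conditional expectation given the slice is an orthogonal projection of rank at most $H-1$. The coordinates of $\mathbf Z^{\mathbf t}_{\mathcal F}$ form an orthonormal basis of the space $L_{\mathcal F}$ of centred linear functions of $\mathbf X^{\mathbf t}_{\mathcal F}$. In this basis, $\mathbf M_{\mathcal F}(\mathbf t)$ represents the compression of that projection to $L_{\mathcal F}$, which gives (a). Computing the trace along the orthogonal decomposition $L_{\mathcal F\cup j}=L_{\mathcal F}\oplus\operatorname{Span}\{\xi\}$ gives (b). ∎

The main step towards Theorem 3.1 is the following comparison.

**Lemma A.1:** *Fix $\mathbf t$, $\mathcal F$ and $j\notin\mathcal F$, and let $\mathbf X^{\mathbf t}$ be nonsingular normal. Write $D=D_{j|\mathcal F}(\mathbf t)$, and let $\widehat D$ be its empirical version from $r\le n$ i.i.d. observations. If $0<\varepsilon\le1/2$ and $|\mathcal F|+1\le r\varepsilon$, then*

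$$
\Pr(\widehat D<D/8-2\varepsilon)\le10\exp\Big(-\frac{r\varepsilon}{32\log n}\Big).
$$

**Proof of Lemma A.1:** The population residual $\xi$ is $N(0,1)$ and independent of $\mathbf X^{\mathbf t}_{\mathcal F}$. Put $f=\mathrm E(\xi\mid\text{slice})$ and $U=2\xi f-f^2$. Then $\mathrm EU=\mathrm Ef^2=D$.

Let $\boldsymbol\xi,\mathbf f\in\mathbb R^r$ list the values of $\xi$ and $f$ at the observations. In $\mathbb R^r$, let $\Pi$ project onto the span of the slice indicators, and let $P$ project onto the span of the constant vector and the predictor columns in $\mathcal F$. Since $r\ge|\mathcal F|+2$, the sample covariance on $\mathcal F\cup j$ is almost surely nonsingular.

The sample residual of column $j$ is a multiple of $\boldsymbol\xi-P\boldsymbol\xi$. Proposition 3.1(b) therefore gives $\|\Pi(\boldsymbol\xi-P\boldsymbol\xi)\|^2=\widehat D\|\boldsymbol\xi-P\boldsymbol\xi\|^2\le\widehat D\|\boldsymbol\xi\|^2$. As $\Pi\mathbf f=\mathbf f$, we obtain

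$$
\sum_{i=1}^rU_i=\|\Pi\boldsymbol\xi\|^2-\|\Pi\boldsymbol\xi-\mathbf f\|^2
\le\|\Pi\boldsymbol\xi\|^2\le2\widehat D\|\boldsymbol\xi\|^2+2\|P\boldsymbol\xi\|^2. \tag{A1}
$$

Hence $\widehat D\ge D/8-2\varepsilon$ as soon as

$$
\|\boldsymbol\xi\|^2\le2r,\qquad\|P\boldsymbol\xi\|^2\le2r\varepsilon,\qquad\sum_{i=1}^rU_i\ge r(D/2-4\varepsilon). \tag{A2}
$$

We have $\|\boldsymbol\xi\|^2\sim\chi^2_r$. Since $P$ is independent of $\boldsymbol\xi$, also $\|P\boldsymbol\xi\|^2\sim\chi^2_{|\mathcal F|+1}$. For $k\le s$, Markov's inequality and $\mathrm Ee^{\chi^2_k/4}=2^{k/2}$ give $\Pr(\chi_k^2>2s)\le e^{-s/8}$. Each of the first two inequalities in (A2) thus fails with probability at most $e^{-r\varepsilon/8}$.

For the third, put $V=|\xi|+|f|$ and $\lambda=1/(128\log n)$. Then $|U|\le\min(V^2,2V|f|)$. By convexity and the conditional Jensen inequality,

$$
\mathrm Ee^{V^2/16}\le\tfrac12\mathrm E\big(e^{\xi^2/4}+e^{f^2/4}\big)\le\sqrt2 .
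$$

The function $e^{-u}-1+u$ is at most $u^2$ for $|u|\le1$, and at most $e^{|u|}$ for all $u$. Consequently

$$
e^{-\lambda U}-1+\lambda U\le
\begin{cases}
4\lambda^2V^2f^2\le\lambda f^2/2,&\text{if }V^2\le16\log n,\\[2pt]
e^{\lambda V^2}\le n^{-1}e^{1/8}e^{V^2/16},&\text{if }V^2>16\log n.
\end{cases}
$$

Taking expectations gives $\mathrm Ee^{-\lambda U}\le1-\lambda D/2+2/n\le\exp(-\lambda D/2+2/n)$. By Markov's inequality and $r\le n$, the third inequality in (A2) fails with probability at most $e^2e^{-4\lambda r\varepsilon}$. The lemma follows because $2+e^2<10$. ∎

**Proof of Theorem 3.1:** There are at most $p^K$ sets $\mathcal F$ with $|\mathcal F|<K$ and $\mathcal A\not\subseteq\mathcal F$. For each, fix an index $j$ attaining the maximum in (1). Apply Lemma A.1 with $\varepsilon=\delta/32$ to each such pair and each subsample of size at least $N$, conditionally on its membership indicators. Take a union bound and average over the thresholds. Outside an event of probability at most the right side of (2), all these sets satisfy

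$$
\max_{j\notin\mathcal F}\widehat D_{j|\mathcal F}\ge\delta/8-\delta/16\ge H/K. \tag{A3}
$$

Assume (A3), and write $s_k=\operatorname{tr}\widehat{\mathbf M}_{\mathcal F_k}$, with $s_0=0$. Whenever $k<K$ and $\mathcal A\not\subseteq\mathcal F_k$, we have $s_{k+1}-s_k\ge H/K$. This cannot happen for all $k<K$, since it would give $s_K\ge H$, contrary to Proposition 3.1(a). So there is a first $\tau<K$ with $\mathcal A\subseteq\mathcal F_\tau$. For $1\le k<\tau$,

$$
\log s_{k+1}-\log s_k\ge\frac{s_{k+1}-s_k}{s_{k+1}}\ge\frac1K>\frac{\log n+2\log p}{n}.
$$

Thus $\mathrm{BIC}(\mathcal F_{k+1})<\mathrm{BIC}(\mathcal F_k)$ for these $k$. Hence $\hat m\ge\tau$ and $\mathcal A\subseteq\mathcal F_{\hat m}$. ∎

**Proof of Theorem 3.2:** Put $\alpha=a_0n^{-b_0}$ and $l=l_n$.

*Case (i).* Apply Theorem 3.1 with $\delta=\alpha/2$ and $N=n^{1-b_3}/\log n$. Then $K\asymp n^{b_0}$. Since $b_1,b_3\ge0$, inequality (3) gives $K(\log n+2\log p)=o(n)$ and $K/\delta=o(N)$. It also shows that

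$$
\log l+K\log p=O(n^{b_0+b_1})\quad\text{is negligible against}\quad\frac{N\delta}{\log n}\asymp\frac{n^{1-b_3-b_0}}{\log^2n}.
$$

Both terms in (2) therefore tend to zero.

*Case (ii).* It suffices to show that the thresholds satisfy (1) with $\delta=\alpha/2$, with probability tending to one. We may then condition on them and integrate the bound used in case (i).

Since $\boldsymbol\Sigma_{\mathbf t}=\boldsymbol\Sigma$, the residual in Proposition 3.1(b) equals $\mathbf u^\top\mathbf Z^{\mathbf t}$ for a unit vector $\mathbf u$ that depends on $(\mathcal F,j)$ but not on $\mathbf t$. Thus $D_{j|\mathcal F}=\mathbf u^\top\mathbf M\mathbf u$ and $\widetilde D_{j|\mathcal F}=\mathbf u^\top\widetilde{\mathbf M}\mathbf u$. In particular, $\alpha\le\|\mathbf M\|\le1$ in operator norm. Moreover, $D_{j|\mathcal F}\ge\alpha$ implies $\widetilde D_{j|\mathcal F}\ge\alpha/2$ on the event

$$
\mathbf M-\widetilde{\mathbf M}\preceq\tfrac14(\mathbf M+\alpha\mathbf I). \tag{A4}
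$$

If $b_3>2b_0$, this event has probability tending to one by Markov's inequality, because $\mathrm E\operatorname{tr}\{(\widetilde{\mathbf M}-\mathbf M)^2\}\le H/l=o(\alpha^2)$. This already covers the range of the original calculation.

To reach all $b_3>b_0$, we use the matrix Bernstein inequality (Minsker 2011; Tropp 2015, Theorem 7.7.1) in the following form. Let $\mathbf S_m$ be independent, centred, symmetric random matrices with $\|\mathbf S_m\|\le L$ and $\sum_m\mathrm E\mathbf S_m^2\preceq\mathbf V$. Put $v=\|\mathbf V\|$. Then, for $x\ge\sqrt v+L/3$,

$$
\Pr\Big\{\lambda_{\max}\Big(\sum_m\mathbf S_m\Big)\ge x\Big\}\le\frac{4\operatorname{tr}\mathbf V}{v}\exp\Big(-\frac{x^2/2}{v+Lx/3}\Big).
$$

We normalise as is customary in the analysis of ridge regression; see, for example, Dicker, Foster, and Hsu (2016). Let

$$
\mathbf G_m=(\mathbf M+\alpha\mathbf I)^{-1/2}\mathbf M(\mathbf t_m)(\mathbf M+\alpha\mathbf I)^{-1/2},\qquad\mathbf G=\mathrm E\mathbf G_m.
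$$

Then $\mathbf 0\preceq\mathbf G_m\preceq\alpha^{-1}\mathbf I$, so $\mathrm E\mathbf G_m^2\preceq\mathbf G/\alpha$. Also $1/2\le\|\mathbf G\|\le1$ and $\operatorname{tr}\mathbf G\le H/\alpha$. Take $\mathbf S_m=\mathbf G-\mathbf G_m$, $L=1/\alpha$, $\mathbf V=l\mathbf G/\alpha$ and $x=l/4$. This value of $x$ is admissible once $l\alpha\ge36$. It follows that (A4) fails with probability at most $(8H/\alpha)e^{-l\alpha/35}$, which tends to zero because $l\alpha\asymp n^{b_3-b_0}$. ∎

**Remark A.1:** Like HWY, we have written one subsample for each threshold. For fixed $q$, one may instead sum the kernel matrices over all $2^q$ cells, with cell probabilities $\pi$ as weights in the population and frequencies $\hat\pi$ in the sample. Theorem 3.2 remains true if the normality, covariance and size assumptions hold in every cell. Indeed, the binomial Chernoff bound gives $\Pr(N\le n\hat\pi<n\pi/2)\le e^{-N/4}$. Outside these events, applying Lemma A.1 in each cell gives $\widehat D_{j|\mathcal F}\ge\widetilde D_{j|\mathcal F}/16-2\varepsilon$. The same proof then applies with $\varepsilon=\delta/64$ and $K=\lceil32H/\delta\rceil$.

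**Proof of Proposition 4.1:** Take $p=n^2$ and $l_n=\lfloor n^{b_3}\rfloor$. Let $\mathbf X\sim N(\mathbf 0,\mathbf I_p)$, $W\sim U(0,1)$ and $B\sim\mathrm{Bernoulli}(1/2)$ be independent. For an index $a$ to be chosen, put

$$
Y=2B+I(X_a>0),
$$

so that $\mathcal A=\{a\}$. Use the cells $\{W\le t\}$. Cut the range of $Y$ at $1/2$ when $t\le n^{-b_0}$, and at $3/2$ otherwise.

Parts (b)–(d) of Condition 3.1 are clear. Given the thresholds, the smallest subsample size is binomial with parameters $n$ and $\min_mt_m$. Since $l_n\min_mt_m$ converges in law to a standard exponential variable, this size has exact order $n^{1-b_3}$ in probability, and (e) holds. Keeping at most the first $\lceil n^{1-b_3}\rceil$ observations of each cell would give every subsample this order, without affecting what follows.

The slice $\{Y=0\}$ has probability $1/4$, and $\mathrm E\{X_aI(Y=0)\}=-(8\pi)^{-1/2}$. For $a\notin\mathcal F$ and $t\le n^{-b_0}$, Proposition 3.1(b) gives

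$$
D_{a|\mathcal F}(t)=\frac1{8\pi}\Big(4+\frac43\Big)=\frac2{3\pi}.
$$

Hence (a) holds with $a_0=2/(3\pi)$.

Let $E$ be the event that every threshold exceeds $n^{-b_0}$. Its probability $(1-n^{-b_0})^{l_n}$ has lower limit at least $e^{-1}$, and tends to one if $b_3<b_0$. On $E$ the slice labels are just the $B_i$, so the selected set is the same for every choice of $a$. That set has at most $n$ elements. Some $a=a_n$ therefore satisfies $\Pr(E,\ a\in\mathcal F_{\hat m})\le n/p=1/n$. For this choice, $\Pr(\mathcal A\not\subseteq\mathcal F_{\hat m})\ge\Pr(E)-1/n$. ∎
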